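\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The order of the multinomial regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Consider a random utility model for a response with $K$ classes and a
scalar predictor $x$, with an intercept and a slope for each class.
Suppose that the errors have a fixed, positive, log concave density
and that the maximum likelihood estimate exists and is unique. For
$K=2$, Owen and Roediger showed that the fitted slopes are in the same
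order as the class means of $x$. We determine how much of their result
survives for $K\ge3$. In the absence of ties, the two orders differ by
a permutation. If the errors are independent, that permutation is skew
indecomposable: for no $j<K$ do the $j$ classes with the smallest
slopes have the $j$ largest means. This is sharp, because the standard
multinomial probit model produces every such permutation. If the
errors may be dependent, only the complete reversal is ruled out, and
a single correlated probit model produces the other $K!-1$
permutations. The two orders agree in all data sets only for the
multinomial logit model. For vector predictors whose class means are
not all equal, the ninety degree bound of Owen and Roediger holds for
at least one pair of classes. In dimension $K-1$ or more, the standard
probit model can violate it for all the other pairs.
\end{abstract}

\section{Introduction}

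This note concerns the fitted slopes in a regression with $K$
unordered response classes, a scalar predictor $x$, and an intercept
for each class. We compare the order of those slopes to the order of
the class means of $x$, and find exactly which disagreements are
possible.

With two classes there are none. \cite{owen:roed:2014} proved that the
maximum likelihood estimate (MLE) of a logistic regression slope has
the sign of the difference between the two class means, settling a
conjecture that arose in sensitivity testing. They obtained the same
conclusion for the probit link and for other log concave links. For
vector predictors they showed that the slope makes an acute angle with
the mean difference, when that difference is not zero. One might hope
that the class means rank the slopes when there are more classes too.

We take up this question for random utility models, in which the
observed class is the one that maximizes $\alpha_k+\beta_kx+\eps_k$.
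Throughout, the error vector $\eps$ has a fixed, positive, log concave
density, and the MLE is assumed to exist and be unique. Once $K\ge3$,
the answer depends on the errors. The multinomial logit model keeps
the whole order, and no other model does. With independent errors, one
guarantee remains: wherever we cut the classes into a low slope group
and a high slope group, some class in the low group has a smaller mean
than some class in the high group. Every order that obeys this rule
occurs for the standard probit model. With dependent errors, every
order but the complete reversal can occur.

The table below counts the orders of the means that are compatible
with a given order of the slopes. For each $K$, all the orders counted
in an entry are produced by a single error distribution.
\begin{center}
\begin{tabular}{lrrrrrl}
\hline
Errors & $K=2$ & $3$ & $4$ & $5$ & $6$ & General $K$\\
\hline
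Independent Gumbel (logit) & 1 & 1 & 1 & 1 & 1 & $1$\\
Independent log concave & 1 & 3 & 13 & 71 & 461
  & $K!\,(1-2/K+O(K^{-2}))$\\
Jointly log concave & 1 & 5 & 23 & 119 & 719 & $K!-1$\\
\hline
\end{tabular}
\end{center}
The sign theorem is thus the common special case of three different
laws. For instance, with three classes and independent errors, the
class with the largest slope always has a larger mean than the class
with the smallest slope. With four classes even that can fail.

Concavity of the log likelihood accounts only for the last row. The
middle row comes from a further property of independent errors, that
the log of each class probability is supermodular in the utilities.
Our examples use very unequal class sizes and a small fraction of
remote observations. They mark the limit of what can be guaranteed,
and we make no claim that they are typical.

The model and the main theorem are in Section~\ref{sec:notation}, and
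the proof is in Section~\ref{sec:proof}. Section~\ref{sec:general}
treats dependent errors, the logit model, and vector predictors.

Several earlier results have a related flavor. \cite{buhl:hube:1963}
showed that the optimality of ranking a round robin tournament by
total wins singles out the logit model for paired comparisons.
\cite{yell:1977} showed that, with three or more alternatives and
independent identically distributed errors, the choice axiom of
\cite{luce:1959} forces a Gumbel distribution. Our
Theorem~\ref{thm:logit} belongs to that tradition.
\cite{noot:pete:proc:2020} examine which axioms of social choice are
satisfied by the MLE in paired comparison models. The idea of listing
every ranking that a procedure can produce is familiar from the work
of \cite{saar:1989} on voting rules. We know of no such list for
regression slopes, beyond the binary case in \cite{owen:roed:2014}.

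\section{Notation and basic result}\label{sec:notation}

We observe $x_i\in\real^d$ and $y_i\in\{1,\dots,K\}$ for
$i=1,\dots,n$, where $K\ge2$. Class $k$ has $n_k$ observations, with
mean predictor $\bar x_k$. Our interest is in $d=1$ until
Section~\ref{sec:angle}, but allowing general $d$ now will save us
from proving some lemmas twice.

Let $C_k=\{v\in\real^K\mid v_k\ge v_j\text{ for all }j\}$. Given a
random vector $\eps\in\real^K$, put $P_k(u)=\Pr(u+\eps\in C_k)$ and
$P=(P_1,\dots,P_K)^\tran$. The model is
$\Pr(Y=k\mid X=x)=P_k(\alpha+\beta x)$, where $\alpha\in\real^K$ and
$\beta$ is a $K\times d$ matrix with rows $\beta_k^\tran$. Its log
likelihood is
\begin{align}\label{eq:loglik}
\ell(\alpha,\beta)=\sum_{i=1}^n\log P_{y_i}(\alpha+\beta x_i).
\end{align}
Adding the same constant to every component of $u$ does not change
$P(u)$. We therefore take $\alpha$ in
$H=\{u\in\real^K\mid\sum_ku_k=0\}$ and $\beta$ in $H^d$, the space of
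$K\times d$ matrices with columns in $H$. Using a baseline class
instead would give the same differences $\beta_j-\beta_k$. The inner
product of two matrices is $\langle b,m\rangle=\mathrm{tr}(b^\tran m)$.

We use two conditions on the errors and one on the data.

\begin{assumption}[Log concavity condition]\label{as:logc}
The vector $\eps$ has a log concave density $f$ that is positive on
$\real^K$. This density is fixed, and is not estimated from the data.
\end{assumption}

\begin{assumption}[Independence condition]\label{as:indep}
The errors $\eps_1,\dots,\eps_K$ are independent. They need not have
the same distribution.
\end{assumption}

\begin{assumption}[Estimability condition]\label{as:mle}
Every $n_k$ is positive, and~\eqref{eq:loglik} has a unique maximizer
$(\hat\alpha,\hat\beta)$ in $H\times H^d$.
\end{assumption}

Independent standard Gumbel errors give the multinomial logit model,
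with $P_k(u)$ proportional to $\exp(u_k)$ \citep{mcfa:1974}. A probit
model has $\eps\sim\dnorm(0,\Sigma)$ for a nonsingular $\Sigma$, and
the standard probit model has $\Sigma=I$. All of these satisfy
Assumption~\ref{as:logc}, and the logit and standard probit models
also satisfy Assumption~\ref{as:indep}. Overlap conditions for
existence and uniqueness of the MLE are studied by
\cite{albe:ande:1984} and \cite{sabl:horn:rusc:2026}. We will not need
them, because we verify Assumption~\ref{as:mle} directly in each
example.

Now let $d=1$, and suppose that there are no ties among the
$\hat\beta_k$ or among the $\bar x_k$. The \emph{pattern} of the data
is the permutation $\sigma$ for which the class with the $j$'th
smallest slope has the $\sigma(j)$'th smallest mean. A permutation is
\emph{skew indecomposable} if
\begin{align}\label{eq:indec}
\min_{k\le j}\sigma(k)<\max_{k>j}\sigma(k),\qquad j=1,\dots,K-1.
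\end{align}
For $K=2$ only the identity qualifies. For $K=3$ the permutations
$123$, $132$ and $213$ do. For $K=4$ we get the twelve permutations
with $\sigma(1)<\sigma(4)$, along with $3142$. Read backwards, these
are the indecomposable permutations enumerated by \cite{comt:1972},
whose counts appear in the middle row of our table.

\begin{theorem}\label{thm:main}
Let $d=1$ and $K\ge2$.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:logc}, \ref{as:indep}
and~\ref{as:mle} hold. If the classes are partitioned into nonempty
sets $A$ and $B$ with
$\max_{k\in A}\hat\beta_k<\min_{k\in B}\hat\beta_k$, then
$$\min_{k\in A}\bar x_k<\max_{k\in B}\bar x_k.$$
In particular, when there are no ties the pattern is skew
indecomposable.
\item[(b)] In the standard probit model, every skew indecomposable
permutation of $1,\dots,K$ is the pattern of some data set satisfying
Assumption~\ref{as:mle}.
\end{enumerate}
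\end{theorem}

As an example, $(K-1,K-2,\dots,1,K)$ satisfies~\eqref{eq:indec}. A
standard probit fit can therefore put all but one of the classes in
exactly the wrong order.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Consequences of log concavity}

Write $\partial_j$ for $\partial/\partial u_j$ and $J(u)$ for the
Jacobian matrix of $P$. The facts in the first lemma are standard in
the theory of discrete choice; for the inversion of $P$, see
\cite{hotz:mill:1993}.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:logc}, each $P_k$ is positive, log concave
and continuously differentiable. For $j\ne k$ we have
$\partial_jP_k=-w_{jk}$, where $w_{jk}=w_{kj}>0$. For $K\times d$
matrices $b$ and $m$ with rows $b_k^\tran$ and $m_k^\tran$,
\begin{align}\label{eq:laplace}
\langle b,J(u)m\rangle=\sum_{j<k}w_{jk}(u)\,(b_j-b_k)^\tran(m_j-m_k).
\end{align}
Moreover $P$ is a homeomorphism from $H$ onto the set of positive
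probability vectors.
\end{lemma}
\begin{proof}
Marginals of log concave functions are log concave \citep{prek:1973},
so $P_k(u)=\int_{C_k}f(v-u)\rd v$ is log concave. The event defining
$P_k$ is that $\eps_j\le\eps_k+u_k-u_j$ for all $j$. Differentiating
in $u_j$ gives $-w_{jk}(u)$, where $w_{jk}(u)$ is the integral of
$f(v-u)$ over $C_j\cap C_k$, taken with respect to the common value
$v_j=v_k$ and the other $K-2$ coordinates. This is positive and
symmetric in $j$ and $k$. A positive log concave density is continuous
and decays at least exponentially, which justifies the differentiation
and makes $w_{jk}$ continuous. The identity $\sum_kP_k=1$ supplies the
diagonal of $J$, and~\eqref{eq:laplace} follows.

By~\eqref{eq:laplace}, $J(u)$ is positive definite on $H$ and its null
space consists of the constant vectors. Hence $P$ is one to one on $H$
and has a continuous inverse. Given a positive probability vector
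$\pi$, the function $\sum_k\pi_k\log P_k(u)$ tends to $-\infty$ as
$\|u\|\to\infty$ in $H$, so it has a maximizer. There the vector with
components $\pi_k/P_k(u)$ is in the null space of $J(u)$, and so
$P(u)=\pi$.
\end{proof}

The next lemma is the direct analogue of Theorems 2 and 3 in
\cite{owen:roed:2014}.

\begin{lemma}\label{lem:sum}
Let Assumptions~\ref{as:logc} and~\ref{as:mle} hold, and let
$\alpha^0\in H$ satisfy $P_k(\alpha^0)=n_k/n$ for all $k$. If the
$\bar x_k$ are all equal then $\hat\beta=0$. Otherwise
\begin{align}\label{eq:sum}
\sum_{j<k}w_{jk}(\alpha^0)\,
(\hat\beta_j-\hat\beta_k)^\tran(\bar x_j-\bar x_k)>0.
\end{align}
\end{lemma}
\begin{proof}
Let $\bar X$ have rows $\bar x_k^\tran$. At $(\alpha^0,0)$, the
gradient of $\ell$ is $n\sum_k\nabla P_k(\alpha^0)=0$ with respect to
$\alpha$, and $nJ(\alpha^0)\bar X$ with respect to $\beta$. The latter
vanishes exactly when the class means are all equal. In that case
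$(\alpha^0,0)$ is the MLE, because $\ell$ is concave. Otherwise
$(\alpha^0,0)$ is not a maximizer, and concavity gives
$$0<\ell(\hat\alpha,\hat\beta)-\ell(\alpha^0,0)
\le n\langle\hat\beta,J(\alpha^0)\bar X\rangle.$$
Now apply~\eqref{eq:laplace}.
\end{proof}

\subsection{Proof of part (a)}

Independence enters through the following lemma. It is an instance of
the preservation of total positivity under integration
\citep{karl:rino:1980}, and we include a short proof.

\begin{lemma}\label{lem:super}
Under Assumptions~\ref{as:logc} and~\ref{as:indep},
$\partial_j\log P_k(u)$ is nondecreasing in $u_l$ for every $k$ and
every $j\ne l$.
\end{lemma}
\begin{proof}
The claim is that $\log P_k$ has increasing differences in
$(u_j,u_l)$. That property is symmetric in $j$ and $l$, so we may
suppose that $j\ne k$. Let $f_i$ and $F_i$ be the density and
distribution function of $\eps_i$. Both are positive and log concave.
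With $p(t)=f_k(t-u_k)\prod_{i\ne k}F_i(t-u_i)$ we have
$P_k(u)=\int p(t)\rd t$ and
$$-\partial_j\log P_k(u)
=\frac{\int\rho_j(t-u_j)\,p(t)\rd t}{\int p(t)\rd t},$$
where $\rho_j=f_j/F_j$ is nonincreasing. Raising $u_l$ by $h>0$
multiplies $p(t)$ by $g(t-u_l-h)/g(t-u_l)$, where $g=f_k$ if $l=k$ and
$g=F_l$ otherwise. This factor is nondecreasing in $t$ because $g$ is
log concave. Reweighting by a nondecreasing function cannot raise the
average of a nonincreasing one.
\end{proof}

Let $A$ and $B$ be as in the theorem. Subtract a constant from the
components of $\hat\beta$ to get a vector $b$ that is negative on $A$
and positive on $B$. This does not change the fitted model. Since
$\sum_j\partial_j\log P_k=0$, we can define
\begin{align}\label{eq:h}
h_k(x)=\sum_{j\in B}\partial_j\log P_k(\hat\alpha+bx)
=-\sum_{j\in A}\partial_j\log P_k(\hat\alpha+bx).
\end{align}
By Lemma~\ref{lem:basic}, the first form shows that $h_k<0$ for
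$k\in A$, and the second shows that $h_k>0$ for $k\in B$.

Each $h_k$ is nonincreasing. To see this, carry out an increase in $x$
in two stages. First raise the components of $\hat\alpha+bx$ that
belong to $B$. By Lemma~\ref{lem:super}, the second form
in~\eqref{eq:h} does not increase. Then lower the components that
belong to $A$. By the same lemma, the first form does not increase.

Summing the likelihood equations for $\alpha_j$ and for $\beta_j$ over
$j\in B$ gives $\sum_ih_{y_i}(x_i)=0$ and $\sum_ih_{y_i}(x_i)x_i=0$.
If the conclusion of part (a) fails, there is a number $t$ with
$\max_{k\in B}\bar x_k\le t\le\min_{k\in A}\bar x_k$. Because the
$h_k$ are nonincreasing,
$$0=\sum_{i=1}^nh_{y_i}(x_i)(x_i-t)
\le\sum_{i=1}^nh_{y_i}(t)(x_i-t)
=\sum_{k=1}^Kn_kh_k(t)(\bar x_k-t).$$
No term in the last sum is positive, so they all vanish, and every
$\bar x_k$ equals $t$. Then $\hat\beta=0$ by Lemma~\ref{lem:sum},
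contrary to the choice of $A$ and $B$. This proves part (a).

\subsection{Data sets with remote observations}

For part (b) we need data whose MLE we can locate. Most observations
of class $k$ will sit at one point $m_k$. A few remote ones will move
the slopes while hardly affecting the means. For
$\eps\sim\dnorm(0,\Sigma)$, the cost of a remote observation is
governed by
$$Q_k(u)=\min_{v\in C_k}\tfrac12(v-u)^\tran\Sigma^{-1}(v-u).$$
As half the squared distance to a closed convex cone, $Q_k$ is convex,
continuously differentiable and positively homogeneous of degree two.
Adding a constant vector to $u$ does not change it.

\begin{lemma}\label{lem:limit}
Consider a probit model. Fix $\alpha^0\in H$, a $K\times d$ matrix
$m$, and finitely many triples $(k_r,\xi_r,\lambda_r)$ in which $k_r$
is a class, $\xi_r\in\real^d$ and $\lambda_r>0$. Suppose that the set
$M$ of maximizers of
\begin{align}\label{eq:psi}
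\Psi(b)=\langle b,J(\alpha^0)m\rangle-\sum_r\lambda_rQ_{k_r}(b\xi_r),
\qquad b\in H^d,
\end{align}
is nonempty and bounded. Form a data set from
$\lfloor N^4P_k(\alpha^0)\rfloor$ copies of $(m_k,k)$ for each $k$,
and $\lfloor N\lambda_r\rfloor$ copies of $(N^2\xi_r,k_r)$ for each
$r$. Then Assumption~\ref{as:mle} holds for all large $N$. As
$N\to\infty$, we have $n_k/n\to P_k(\alpha^0)$ and $\bar x_k\to m_k$,
and the distance from $N\hat\beta$ to $M$ tends to zero.
\end{lemma}
\begin{proof}
Write $\pi_k=P_k(\alpha^0)$ and $J=J(\alpha^0)$. The remote
observations add $O(N)$ to each class count and $O(N^3)$ to each class
total of $x$. This gives the limits of $n_k/n$ and $\bar x_k$.

For some constant $c$ depending only on $\Sigma$,
\begin{align}\label{eq:tail}
-Q_k(u)-c\bigl(1+Q_k(u)^{1/2}\bigr)\le\log P_k(u)\le-Q_k(u).
\end{align}
The upper bound is trivial if $Q_k(u)=0$. Otherwise it holds because
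$C_k-u$ lies in a half-space at Mahalanobis distance $(2Q_k(u))^{1/2}$
from the origin. For the lower bound, fix a ball $D\subset C_k$ and
let $v$ attain the minimum defining $Q_k(u)$. Then $v+D\subset C_k$,
and we bound the Gaussian density from below on $v-u+D$.

For $a\in H$ and $b\in H^d$, define
$$\Psi_N(a,b)=N^{-3}\Bigl(\ell(\alpha^0+N^{-1/2}a,\,N^{-1}b)
-\sum_k\lfloor N^4\pi_k\rfloor\log\pi_k\Bigr).$$
The observations at $N^2\xi_r$ contribute
$N^{-3}\lfloor N\lambda_r\rfloor
\log P_{k_r}(\alpha^0+N^{-1/2}a+Nb\xi_r)$,
which tends to $-\lambda_rQ_{k_r}(b\xi_r)$ by~\eqref{eq:tail}. The
observations at the $m_k$ contribute
$$N\sum_k\pi_k
\bigl(\log P_k(\alpha^0+N^{-1/2}a+N^{-1}bm_k)-\log\pi_k\bigr)+o(1).$$
Expand this to second order, using $\sum_k\nabla P_k=0$ and
$\sum_k\nabla^2P_k=0$. We find that
$$\Psi_N(a,b)\to\Psi(b)-\frac12\sum_k\frac{(Ja)_k^2}{\pi_k}.$$
The limit is maximized exactly on the compact convex set
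$\{0\}\times M$.

The rest is a standard convexity argument. Finite concave functions
that converge pointwise to a finite limit converge uniformly on
compact sets \citep[Theorem 10.8]{rock:1970}. Let $U$ be the set of
points within distance $\theta>0$ of $\{0\}\times M$. For large $N$,
$\Psi_N$ is larger at a fixed point of $\{0\}\times M$ than anywhere
on the boundary of $U$. By concavity, $\Psi_N$ then has maximizers and
they all lie in $U$. If it had two, it would be constant on the
segment joining them. But $P_k$ is a Gaussian convolution of a bounded
function, so $\Psi_N$ is real analytic. It would then be constant on a
whole line, which cannot lie in $U$. Thus the MLE is unique, and
$N\hat\beta$ is within $\theta$ of $M$.
\end{proof}

\subsection{Proof of part (b)}

Now take $\Sigma=I$, so that $\nabla Q_k(u)$ is $u$ minus its
Euclidean projection on $C_k$. Let $e_1,\dots,e_K$ be the coordinate
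vectors. Suppose that $S$ is a set of classes containing $k$, that
$\tau$ is the average of $u$ over $S$, that $u_l>\tau$ for
$l\in S\setminus\{k\}$, and that $u_l<\tau$ for $l\notin S$. Then
\begin{align}\label{eq:proj}
\nabla Q_k(u)=\sum_{l\in S\setminus\{k\}}(u_l-\tau)(e_l-e_k).
\end{align}
Indeed, subtracting the right side from $u$ replaces the components in
$S$ by $\tau$ and yields a point of $C_k$. The right side is
orthogonal to that point and has a nonpositive inner product with
every point of $C_k$, so the point is the projection. If $S$ contains
all the classes and $u\in H$, the projection is zero. In that case
$Q_k=\|\cdot\|^2/2$ on a neighborhood of $u$ in $H$.

The hypothesis~\eqref{eq:indec} is used in the next lemma, which
chooses the intercepts, and hence the class sizes. The idea is that a
very rare probit class interacts almost equally with all the more
common classes, however unequal their sizes are. That is false for the
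logit model, where $w_{jk}=P_jP_k$.

\begin{lemma}\label{lem:sizes}
Let $\sigma$ be skew indecomposable and put $m_k=K^{\sigma(k)}$. For
$j=1,\dots,K-1$, let $z^j\in\real^K$ have its first $j$ components
negative and the rest zero. Then in the standard probit model there is
an $\alpha^0\in H$ with $\langle z^j,J(\alpha^0)m\rangle>0$ for all
$j$.
\end{lemma}
\begin{proof}
We first put the classes in a list, starting with class $K$. Suppose
that the classes listed so far are exactly $j+1,\dots,K$.
By~\eqref{eq:indec} there is a class $c\le j$ with
$\sigma(c)<\max_{k>j}\sigma(k)$. List $c$ next, then $c+1,\dots,j$,
and repeat until all classes are listed. The list has this property:
if $S$ is a nonempty initial segment, and the next class $c$ is
smaller than every member of $S$, then $m_k\ge Km_c$ for some
$k\in S$. Since $|S|<K$ and $m$ is positive, it follows that
\begin{align}\label{eq:record}
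\sum_{k\in S}(m_k-m_c)>0.
\end{align}

We choose intercepts $\alpha_k$ one at a time in the order of the
list. Let $\varphi$ and $\Phi$ be the $\dnorm(0,1)$ density and
distribution function. For an initial segment $S$ and distinct
$k,l\in S$, put
\begin{align}\label{eq:wprobit}
w^S_{kl}=\int\varphi(t-\alpha_k)\varphi(t-\alpha_l)
\prod_{i\in S\setminus\{k,l\}}\Phi(t-\alpha_i)\rd t,
\end{align}
and let
$$D^S_j=\sum_{\{k,l\}\subset S}w^S_{kl}\,(z^j_k-z^j_l)(m_k-m_l).$$
When $S$ is the whole list, $w^S_{kl}=w_{kl}(\alpha)$ and
$D^S_j=\langle z^j,J(\alpha)m\rangle$. It is therefore enough to
arrange, at every step, that $D^S_j>0$ for each $j<K$ such that $S$
meets $\{1,\dots,j\}$. For $S=\{K\}$ there is no such $j$, and we set
$\alpha_K=0$.

Suppose that this has been done for $S$. Let $c$ be the next class and
put $S'=S\cup\{c\}$. We claim that as $\alpha_c\to-\infty$,
\begin{align}\label{eq:limits}
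w^{S'}_{kl}\to w^S_{kl},\qquad w^{S'}_{kc}\to0,\qquad
w^{S'}_{kc}/w^{S'}_{lc}\to1,
\end{align}
for $k,l\in S$, with $k\ne l$ in the first limit. The first two limits
follow from dominated convergence. For the third, write
$\rho=\varphi/\Phi$ and
$$w^{S'}_{kc}=e^{-\alpha_c^2/2}\int e^{\alpha_ct}\psi_k(t)\rd t,
\qquad
\psi_k(t)=\varphi(t)\rho(t-\alpha_k)\prod_{i\in S}\Phi(t-\alpha_i).$$
Each $\psi_k$ is positive and integrable. For fixed $T$, the integral
over $t>-T$ is $O(e^{|\alpha_c|T})$, while the integral over $t<-T-1$
is at least a positive constant times $e^{|\alpha_c|(T+1)}$. The range
$t>-T$ is thus negligible in the limit. Since $\rho(t)\sim|t|$ as
$t\to-\infty$, we have $\psi_k(t)/\psi_l(t)\to1$ there. Taking $T$
large proves the third limit.

By the first two limits in~\eqref{eq:limits}, the inequalities already
obtained for $S$ hold for $S'$ when $\alpha_c$ is negative enough. A
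new inequality is required only if $c\le j$ and $S$ misses
$\{1,\dots,j\}$. Then $z^j$ vanishes on $S$, and so
$$D^{S'}_j=|z^j_c|\sum_{k\in S}w^{S'}_{kc}\,(m_k-m_c).$$
Here $c$ is smaller than every member of $S$. By~\eqref{eq:record} and
the third limit, $D^{S'}_j>0$ when $\alpha_c$ is negative enough. This
completes the induction. Centering $\alpha$ gives $\alpha^0$.
\end{proof}

We can now prove part (b). Let $\sigma$ be skew indecomposable, and
put $m_k=K^{\sigma(k)}$. Our target for the slopes is the increasing
vector with components $b_k=-K^{K-k}$. For $j<K$, let $\tau_j$ be the
average of $b_j,\dots,b_K$. All the $b_k$ are negative, so
$$b_j<\tau_j<\frac{b_j}{K-j+1}\le\frac{b_j}{K}=b_{j+1}.$$
Applying~\eqref{eq:proj} with $S=\{j,\dots,K\}$ gives
$$q^j\equiv\nabla Q_j(b)=\sum_{l>j}(b_l-\tau_j)(e_l-e_j).$$
The first nonzero component of $q^j$ is the $j$'th, so
$q^1,\dots,q^{K-1}$ form a basis of $H$.

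Next we construct vectors dual to this basis. Set $z^j_l=0$ for $l>j$
and $z^j_j=-1$. For $i=j-1,\dots,1$ in turn, let $z^j_i$ be the
weighted average of the $z^j_l$ over $l>i$, with the positive weights
$b_l-\tau_i$. The first $j$ components of $z^j$ are then negative.
Also
$$\langle z^j,q^i\rangle=\sum_{l>i}(b_l-\tau_i)(z^j_l-z^j_i)$$
is zero for $i\ne j$ and positive for $i=j$.

Take $\alpha^0$ from Lemma~\ref{lem:sizes}, and expand
$J(\alpha^0)m=\sum_{j<K}\lambda_jq^j$. Taking inner products with the
$z^j$ shows that every $\lambda_j$ is positive. Use the triples
$(j,1,\lambda_j)$ for $j=1,\dots,K-1$ in Lemma~\ref{lem:limit}. The
concave function~\eqref{eq:psi} has gradient zero at the centered
version of $b$. It is strictly concave near that point of $H$, because
$Q_1=\|\cdot\|^2/2$ there. Hence that point is its only maximizer.

For large $N$ the resulting data satisfy Assumption~\ref{as:mle}, with
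$\hat\beta_1<\dots<\hat\beta_K$ and with $\bar x_k$ as close as we
like to $K^{\sigma(k)}$. Their pattern is $\sigma$, which completes
the proof of Theorem~\ref{thm:main}. Each class in this example has at
most two distinct $x$ values.

\section{Generalizations}\label{sec:general}

We now vary the setting of Theorem~\ref{thm:main} in three ways. We
drop the independence condition, we ask which models preserve the
entire order, and we allow $d>1$.

\subsection{Dependent errors}

Without independence, inequality~\eqref{eq:sum} still prevents every
pair of classes from being in the wrong order. It turns out to be the
only obstacle.

\begin{theorem}\label{thm:dep}
Let $d=1$ and $K\ge2$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:logc} and~\ref{as:mle}, the
pattern is never $(K,K-1,\dots,1)$.
\item[(b)] Let $s=(1,2,\dots,K)^\tran$ and consider the probit model
with $\Sigma=ss^\tran+\delta I$. There is a $\delta_K>0$ such that,
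for $0<\delta<\delta_K$, every other permutation is the pattern of
some data set satisfying Assumption~\ref{as:mle}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is immediate from Lemma~\ref{lem:sum}. For part (b) there are
finitely many permutations, so it suffices to treat each one for all
small $\delta$. Let $m_k=\sigma(k)$, where $\sigma$ is not the
reversal. Then $m_{p+1}>m_p$ for some $p$. Put $t_k=T(k-p)$ for
$k=1,\dots,K-1$, with $T>0$ so large that
$$\kappa\equiv\sum_{k=1}^{K-1}\varphi(t_k)(m_{k+1}-m_k)>0.$$
Let $\alpha^0\in H$ satisfy $\alpha^0_k-\alpha^0_{k+1}=t_k$, and write
$J=J(\alpha^0)$. We may represent the errors as
$\eps=\zeta s+\sqrt\delta\,\eta$, with independent
$\zeta\sim\dnorm(0,1)$ and $\eta\sim\dnorm(0,I)$.

We need two facts about $J$. First, $w_{jk}$ is at most the maximum of
the density of $\eps_j-\eps_k$, a normal variable with variance at
least one. So $J$ is bounded uniformly in $\delta$. Second,
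$\kappa_\delta\equiv\langle s,Jm\rangle$ tends to $\kappa$ as
$\delta\to0$. To see this, note that adding $\gamma s$ to $\alpha^0$
has the same effect as shifting the mean of $\zeta$ by $\gamma$.
Differentiating $m^\tran P(\alpha^0+\gamma s)$ at $\gamma=0$ gives
$\kappa_\delta=\mathbb{E}(\zeta m_Y)$, where $Y$ is the class for
which $\alpha^0+\eps\in C_Y$. As $\delta\to0$, $Y$ tends to $k$ on the
event $t_{k-1}<\zeta<t_k$, with $t_0=-\infty$ and $t_K=\infty$. By
dominated convergence,
$\kappa_\delta\to\sum_km_k(\varphi(t_{k-1})-\varphi(t_k))=\kappa$.

In Lemma~\ref{lem:limit}, use the $2K$ triples $(k,\pm1,1)$. Then
$$\Psi(b)=\langle b,Jm\rangle-\Omega(b),\qquad
\Omega(b)=\sum_k\bigl(Q_k(b)+Q_k(-b)\bigr).$$
The function $\Omega$ is positive on $H\setminus\{0\}$ and homogeneous
of degree two, so the set $M$ of maximizers is nonempty and compact.
In this model
\begin{align}\label{eq:qdelta}
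Q_k(b)=\min\bigl\{(\zeta^2+\|\eta\|^2)/2\mid
b+\zeta s+\sqrt\delta\,\eta\in C_k\bigr\}.
\end{align}
Taking $\eta=0$ and $\zeta=\mp1$ shows that $Q_k(\pm s)\le1/2$, and so
$\Omega(s)\le K$.

Let $b\in M$ and put $\omega=\Omega(b)^{1/2}$. Rescaling $b$ cannot
increase $\Psi$, so $\langle b,Jm\rangle=2\omega^2$ and
$\Psi(b)=\omega^2$. Comparison with multiples of the centered version
of $s$ gives
\begin{align}\label{eq:omega}
\omega^2\ge\max_\gamma(\gamma\kappa_\delta-K\gamma^2)
=\kappa_\delta^2/(4K).
\end{align}
For $1<k<K$, every $v\in C_k$ has $v_{k-1}-2v_k+v_{k+1}\le0$, while
the second differences of $s$ vanish. Applying~\eqref{eq:qdelta} to
both $b$ and $-b$ therefore yields
$$|b_{k-1}-2b_k+b_{k+1}|\le\sqrt{12\delta}\,\omega.$$
With $\gamma=b_2-b_1$, it follows that
$b_{k+1}-b_k=\gamma+O(\sqrt\delta\,\omega)$ for every $k<K$. Here and
below the implied constants do not depend on $\delta$ or on $b\in M$.
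Since $J$ is bounded and annihilates constant vectors,
$2\omega^2=\langle b,Jm\rangle
=\gamma\kappa_\delta+O(\sqrt\delta\,\omega)$.
Combining these estimates with~\eqref{eq:omega} and
$\kappa_\delta\to\kappa>0$, we get
$$\frac{b_{k+1}-b_k}{\omega}
=\frac{2\omega}{\kappa_\delta}+O(\sqrt\delta)
\ge\frac1{\sqrt K}-O(\sqrt\delta).$$
For small $\delta$, every member of $M$ is thus strictly increasing.
Lemma~\ref{lem:limit} now provides data with pattern $\sigma$.
\end{proof}

\subsection{Equality of the two orders}

For two classes, the sign theorem does not distinguish the logit model
from its log concave competitors. For three or more, it characterizes
that model.

\begin{theorem}\label{thm:logit}
Let $d=1$ and $K\ge3$, and let Assumption~\ref{as:logc} hold. Then
\begin{align}\label{eq:signs}
\sign(\hat\beta_j-\hat\beta_k)=\sign(\bar x_j-\bar x_k)
\quad\text{for all $j$ and $k$}
\end{align}
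in every data set satisfying Assumption~\ref{as:mle}, if and only if
$P_k(u)=\exp(cu_k+a_k)/\sum_j\exp(cu_j+a_j)$ for some constants $c>0$
and $a_1,\dots,a_K$.
\end{theorem}
\begin{proof}
Sufficiency is the familiar monotonicity of a mean under exponential
tilting, as in Section 3 of \cite{owen:roed:2014}. Let
$p_{ik}=P_k(\hat\alpha+\hat\beta x_i)$. The likelihood equations give
$\bar x_k=\sum_ip_{ik}x_i/\sum_ip_{ik}$. The ratio $p_{ij}/p_{ik}$ is
proportional to $\exp(c(\hat\beta_j-\hat\beta_k)x_i)$. It is strictly
increasing, constant or strictly decreasing in $x_i$, according to the
sign of $\hat\beta_j-\hat\beta_k$. The $x_i$ are not all equal, by
Assumption~\ref{as:mle}, so~\eqref{eq:signs} follows.

For necessity, take $u,u'\in H$ with $P(u)$ and $P(u')$ rational, and
let $N$ be a common denominator. Give class $k$ a total of $NP_k(u)$
observations at $x=0$ and $NP_k(u')$ at $x=1$. The model is saturated,
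and by Lemma~\ref{lem:basic} its unique MLE is $\hat\alpha=u$ and
$\hat\beta=u'-u$. Also $\bar x_k$ is a strictly increasing function of
$P_k(u')/P_k(u)$, the same function for each $k$. Writing
$L_{jk}=\log(P_j/P_k)$, we see from~\eqref{eq:signs} that
$$u'_j-u'_k>u_j-u_k\quad\text{implies}\quad L_{jk}(u')>L_{jk}(u).$$
The points with rational $P$ are dense in $H$. By continuity, the same
implication with both inequalities weak holds for all $u$ and $u'$.
Hence $L_{jk}(u)=g_{jk}(u_j-u_k)$ for a continuous nondecreasing
function $g_{jk}$.

This is independence from irrelevant alternatives, and the last step
is classical. For distinct $j$, $k$ and $l$ we have
$g_{jk}(t)+g_{kl}(t')=g_{jl}(t+t')$ for all real $t$ and $t'$. After
their values at zero are subtracted, the three functions coincide and
are additive, hence linear. Thus all the $g_{jk}$ are affine with a
common slope $c\ge0$. We have $c>0$ because $P$ is one to one on $H$.
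\end{proof}

\subsection{Angles between $\hat\beta_j-\hat\beta_k$ and
$\bar x_j-\bar x_k$}\label{sec:angle}

Let $d\ge1$, and let Assumptions~\ref{as:logc} and~\ref{as:mle} hold.
If the class means are not all equal, then~\eqref{eq:sum} shows that
$\hat\beta_j-\hat\beta_k$ makes an acute angle with
$\bar x_j-\bar x_k$ for at least one pair of classes. In view of
Theorem~\ref{thm:main}, one might expect independent errors to give
more. They do not when $d\ge K-1$.

\begin{theorem}\label{thm:angle}
Consider the standard probit model. Let $\alpha^0\in H$, and let
$b\in H^d$ have affinely independent rows, so that $d\ge K-1$. Let
$m_1,\dots,m_K\in\real^d$ satisfy
\begin{align}\label{eq:half}
\sum_{j<k}w_{jk}(\alpha^0)\,(b_j-b_k)^\tran(m_j-m_k)>0.
\end{align}
Then there is a sequence of data sets satisfying
Assumption~\ref{as:mle} along which $n_k/n\to P_k(\alpha^0)$,
$\bar x_k\to m_k$, and $\hat\beta/\|\hat\beta\|\to b/\|b\|$.
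\end{theorem}
\begin{proof}
The gradient of $b'\mapsto Q_k(b'\xi)$ at $b$ is
$\nabla Q_k(b\xi)\xi^\tran$. Let $\Gamma\subset H^d$ be the convex
cone generated by these matrices, over all $k$ and $\xi$. We first
show that $\Gamma$ contains every $g\in H^d$ with
$\langle b,g\rangle>0$.

Suppose that $v\in H^d$ has $\langle v,g\rangle\ge0$ for all
$g\in\Gamma$, and fix $j\ne k$. By affine independence,
$\xi\mapsto b\xi$ maps $\real^d$ onto $H$. Consider those $\xi$ for
which components $j$ and $k$ of $b\xi$ are equal and strictly exceed
all the others. They form a nonempty, relatively open subset of the
hyperplane orthogonal to $b_j-b_k$. For such a $\xi$ and small $t>0$,
put $\xi'=\xi+t(b_j-b_k)$. By~\eqref{eq:proj} with $S=\{j,k\}$, the
vector $\nabla Q_k(b\xi')$ is a positive multiple of $e_j-e_k$. Hence
\begin{align}\label{eq:dual}
(v_j-v_k)^\tran\bigl(\xi+t(b_j-b_k)\bigr)\ge0.
\end{align}
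Letting $t\to0$, and then exchanging $j$ and $k$, gives
$(v_j-v_k)^\tran\xi=0$. Therefore $v_j-v_k=c_{jk}(b_j-b_k)$, and
$c_{jk}\ge0$ by~\eqref{eq:dual}. If $K\ge3$, summing these equations
around a triangle shows that its three coefficients are equal, again
by affine independence. So $v$ is a nonnegative multiple of $b$. By
the separating hyperplane theorem, the closure of $\Gamma$ contains
the half-space $\langle b,g\rangle\ge0$. Being convex, $\Gamma$
contains the interior of that half-space.

The $\xi$ for which $b\xi$ has a negative first component and all
others positive form a nonempty open set. Choose a basis
$\xi_1,\dots,\xi_d$ of $\real^d$ from it, and put
$R(b')=\sum_{r=1}^dQ_1(b'\xi_r)$. By the remark
after~\eqref{eq:proj}, $R(b')=\sum_r\|b'\xi_r\|^2/2$ for $b'\in H^d$
near $b$, so $R$ is strictly convex there. By~\eqref{eq:half}, the
matrix $J(\alpha^0)m-\lambda\nabla R(b)$ has a positive inner product
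with $b$ for some $\lambda>0$. It is therefore a finite positive
combination of generators of $\Gamma$. Use the corresponding triples
in~\eqref{eq:psi}, together with $(1,\xi_r,\lambda)$ for
$r=1,\dots,d$. Then $\Psi$ is concave, has gradient zero at $b$, and
is strictly concave near $b$. Thus $M=\{b\}$, and
Lemma~\ref{lem:limit} applies.
\end{proof}

For an example with $K\ge3$, choose affinely independent $b_k$ with
$b_1$ and $b_2$ so close that $(b_1-b_k)^\tran(b_2-b_k)>0$ for all
$k\ge3$. Put $m_1=-b_2$, $m_2=-b_1$, and $m_k=-b_k$ for $k\ge3$. Then
$(b_j-b_k)^\tran(m_j-m_k)$ is positive for the pair $\{1,2\}$ and
negative for every other pair. Keep $\alpha^0_1=\alpha^0_2$ and move
the other intercepts far below them. By~\eqref{eq:wprobit}, $w_{12}$
has a positive limit and the other weights tend to zero,
so~\eqref{eq:half} eventually holds. Theorem~\ref{thm:angle} then
gives a standard probit fit in which one of the $K(K-1)/2$ angles is
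acute and all the rest are obtuse.

\end{document}
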